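# Deflated fixed-point iterations beyond invariant subspaces: worst-case convergence rates for varying trouble spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deflated Fixed-Point Iterations (DFPI) alternate a Richardson step with a projection on a trouble space. When this space is fixed and invariant, their rate is known to be the largest non-deflated eigenvalue in modulus, whatever the projector. This paper removes the invariance assumption. The trouble space may change at every step and is only required to lie between two arbitrary subspaces. The projectors are either arbitrary with a given bound on their norm, or of Petrov-Galerkin type for a coercive form. In both cases we obtain an explicit bound on the rate. It reduces to the known rate in the invariant case, and it is attained on at most four uncoupled copies of the system. For Petrov-Galerkin projections with unrestricted recruitment, the bound is a numerical radius and holds at every step up to a factor 2. In particular, a minimization principle is neither sufficient nor necessary for convergence. As an application, Anderson acceleration with bounded coefficients converges locally as soon as the Jacobian at the fixed point has numerical radius less than one.

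*Keywords:* Fixed-point iterations, deflation methods, oblique projections, numerical radius, Anderson acceleration

*MSC:* 65F10, 65B99, 15A60

## 1. Introduction

The linear systems produced by the discretization of PDEs are often solved by preconditioned Richardson iterations, which a few modes can slow down or destabilize. Deflation treats these modes separately, by a projection on a small "trouble space". Kalfoun, Pierrot and Cagnol [1] introduced the DFPI framework to describe such methods. It contains the Recursive Projection Method (RPM) [2], BoostConv [3] and Anderson acceleration [4].

Their main result [1, Theorem 1] extends that of [2] to every projector. If the trouble space is fixed and invariant, deflation replaces the corresponding eigenvalues of the iteration matrix by zeros and keeps the others. They add a Bauer-Fike estimate for nearly invariant spaces. They also state that, under a minimization principle, enlarging an invariant space cannot slow the iterations down [1, Proposition 5 and Corollary 2]. We will see that this last statement is false in general.

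Trouble spaces are not invariant in practice, and they are updated during the computation. For a fixed space, the effect of inexact deflation vectors on conjugate gradients is analyzed in [5]. Ciaramella and Vanzan [6] study how perturbing a spectral coarse space changes a two-level iteration. Nabben and Rooch [7] give an example in which a larger coarse space increases the norm of the error operator. For moving windows, the standard theorem of Toth and Kelley [8] requires a contraction and gives its Lipschitz constant as the rate. The question of when windowed Anderson acceleration beats the underlying iteration is studied in [9].

In this article, the trouble spaces only satisfy $\mathbf V\subset\mathbf Z_n\subset\mathbf W$. The space $\mathbf V$ is kept permanently, $\mathbf W$ is the space from which vectors may be recruited, and neither needs to be invariant. For the two families of projectors defined in section 2, we prove the following.

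- An explicit number bounds the rate of every such iteration. It is the exact worst-case rate on four uncoupled copies of the system (Theorem 1).
- For a fixed complex projector of bounded norm, the set of possible nonzero eigenvalues is determined exactly, without copies (Theorem 2).
- When $\mathbf W$ is the whole space, the rate has a closed form and holds at every step with a constant independent of the dimension (Theorems 3 and 4). Theorem 4 assumes that $\mathbf V$ is invariant.

The worst case is taken over all recruitment strategies, and a particular strategy may do better. On a single copy of a real system, the bound of Theorem 1 can be strict (section 5.2).

The tools come from control and operator theory. Lemma 2 is a frequency-domain argument of the kind used for integral quadratic constraints [10, 11]. Combining several frequencies to prove such a condition necessary is an idea found in [12]. The case $\mathbf V=\mathbf W$ of Theorem 2 is a spectral value set in the sense of [13]. Lemma 3 extends Berger's power inequality (see [14]) to products interlaced with projectors, using Holbrook's operator radii [15]. To our knowledge, the resulting rates for deflated iterations are new.

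Section 2 describes the iterations and the projectors, and section 3 contains the convergence results. Section 4 applies them to existing methods, and section 5 gives exact examples.

## 2. Formulation of the DFPI

### 2.1. Main formulation

Let $A,P\in Gl_N(\mathbb R)$, let $Ax^\infty=b$, and put $G=\mathrm{Id}-P^{-1}A$. Given projectors $Q_n$ on trouble spaces $\mathbf Z_n$, the DFPI read

$$x^{(n+\frac12)}=x^{(n)}+Q_n(x^\infty-x^{(n)}),\qquad x^{(n+1)}=x^{(n+\frac12)}+P^{-1}(b-Ax^{(n+\frac12)}).$$

The errors $e_n=x^\infty-x^{(n)}$ and $f_n=x^\infty-x^{(n+\frac12)}$ satisfy

$$f_n=(\mathrm{Id}-Q_n)e_n,\qquad e_{n+1}=Gf_n. \tag{1}$$

Norms are Euclidean unless stated otherwise. Real subspaces are complexified when they are used with complex vectors. We write $\rho(D)$ for the spectral radius of an operator $D$, and $w(D)=\max_{\|x\|=1}|x^*Dx|$ for its numerical radius, the maximum being over complex vectors.

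### 2.2. Two families of projectors

Fix subspaces $\mathbf V\subset\mathbf W\subset\mathbb R^N$, and let $\Pi$ be the orthogonal projector on $\mathbf V^\perp$.

- **Bounded projectors.** For $K\ge1$, $\mathcal Q_K$ is the set of all projectors $Q$ with $\mathbf V\subset\operatorname{Im}Q\subset\mathbf W$ and $\|\mathrm{Id}-Q\|\le K$. The value $K=1$ gives the orthogonal projectors.
- **Petrov-Galerkin projectors.** The method DFPI($\mathbf Z,L$) of [1] uses the test space $L\mathbf Z$. With $S=L^TA$, its projector on $\mathbf Z$ is defined by $z^TS(x-Qx)=0$ for all $z\in\mathbf Z$. We assume that $z^TSz>0$ for all nonzero $z\in\mathbf W$, so that this projector exists for every $\mathbf Z\subset\mathbf W$. Then $\mathcal Q_L$ is the set of these projectors for $\mathbf V\subset\mathbf Z\subset\mathbf W$.

The Galerkin, least-squares and orthogonal projections correspond to $S=A$, $A^TA$ and $\mathrm{Id}$. A symmetric positive definite $S$ provides a minimization principle.

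Both families are compact. The *worst-case rate* of a family $\mathcal Q$ is the joint spectral radius

$$\hat\rho(\mathcal Q)=\lim_{n\to\infty}\ \max_{Q_1,\dots,Q_n\in\mathcal Q}\|(\mathrm{Id}-Q_n)G\cdots(\mathrm{Id}-Q_1)G\|^{1/n}.$$

By *$k$ copies* of the system, we mean that $A,P,L$ are replaced by direct sums of $k$ identical blocks, and $\mathbf V,\mathbf W$ by $\mathbf V^k,\mathbf W^k$. The trouble spaces are then arbitrary subspaces between $\mathbf V^k$ and $\mathbf W^k$.

### 2.3. Admissible pairs

A pair $(f,z)$ is *admissible* for $\mathcal Q$ if $Qf=0$ and $Qz=z$ for some $Q\in\mathcal Q$. Thus $f=(\mathrm{Id}-Q)e$ for some $Q\in\mathcal Q$ if and only if $(f,e-f)$ is admissible.

**Lemma 1.**

*(i) The pair $(f,z)$ is admissible for $\mathcal Q_K$ if and only if $z\in\mathbf W$ and $\|f\|\le K\|\Pi(f+cz)\|$ for all $c\in\mathbb R$.*

*(ii) It is admissible for $\mathcal Q_L$ if and only if $z\in\mathbf W$, $Sf\perp\mathbf V$ and $z^TSf=0$.*

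*In both cases one can take $\operatorname{Im}Q=\mathbf V+\mathbb Rz$. Statement (i) also holds for complex vectors and projectors, with $c\in\mathbb C$.*

PROOF. (i) Since $\mathrm{Id}-Q$ vanishes on $\mathbf V$ and on $z$, we have $f=(\mathrm{Id}-Q)\Pi(f+cz)$. This gives necessity.

Conversely, let $O$ be the orthogonal projector on $\mathbf V+\mathbb Rz$. If $f=0$, take $Q=O$. Otherwise $p=f-Of$ satisfies $\|p\|\ge\|f\|/K$. The operator $Q=O-(Of)p^*/\|p\|^2$ is a projector with the same image as $O$, and $Qf=0$. Moreover,

$$\|(\mathrm{Id}-Q)x\|^2=\|x-Ox\|^2+\frac{\|Of\|^2|p^*x|^2}{\|p\|^4}\le\frac{\|f\|^2}{\|p\|^2}\|x\|^2 .$$

The complex case is identical.

(ii) The kernel of the projector on $\mathbf Z$ is $\{f: Sf\perp\mathbf Z\}$. This gives necessity, and sufficiency follows by taking $\mathbf Z=\mathbf V+\mathbb Rz$. □

## 3. Convergence of the DFPI

### 3.1. Main results

For $\lambda\in\mathbb C\setminus\{0\}$, put

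$$G_\lambda=G/\lambda-\mathrm{Id},\qquad \mathbf E_\lambda=\{f\in\mathbb C^N: G_\lambda f\in\mathbf W\}.$$

For $r>0$, put

$$s(r)=\min_{c\in\mathbb R}\ \max_{|\lambda|=r}\ \big\|\Pi(\mathrm{Id}+cG_\lambda)|_{\mathbf E_\lambda}\big\|.$$

The minimum is attained, since it is a distance to a line, or to a point, in a normed space. With the convention $\sup\emptyset=0$, define

$$\rho_K=\sup\{r>0:\ Ks(r)\ge1\}, \tag{2}$$

$$\rho_L=\sup\{|\lambda|:\ \exists f\in\mathbf E_\lambda\setminus\{0\},\ Sf\perp\mathbf V,\ \operatorname{Re}\,(G_\lambda f)^*Sf\ge0\}. \tag{3}$$

Neither number changes when copies are taken, because the operators and forms involved become direct sums.

In the next lemma, a real quadratic form is extended to complex vectors as a Hermitian form.

**Lemma 2.** *Let $\mathcal Q$ be one of the two families. Let $\mathcal L\subset\mathbb R^N\times\mathbb R^N$ be a subspace containing all admissible pairs, and let $q$ be a quadratic form that is nonnegative on admissible pairs. Let $r>0$, and assume that $q(f,G_\lambda f)<0$ whenever $|\lambda|=r$, $f\neq0$ and $(f,G_\lambda f)\in\mathcal L$. Then $\hat\rho(\mathcal Q)\ne r$.*

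PROOF. By compactness of $\{|\lambda|=r,\ \|f\|=1\}$, there are $\tau,\eta>0$ such that the form $\tilde q=q-\tau\operatorname{dist}(\cdot,\mathcal L)^2$ satisfies

$$\tilde q(f,G_\lambda f)\le-\eta\|f\|^2\qquad(f\in\mathbb C^N,\ |\lambda|=r). \tag{4}$$

Consider any sequence $g_n=r^{-1}(\mathrm{Id}-Q_n)Gg_{n-1}$ with $Q_n\in\mathcal Q$ and $g_0\in\mathbb R^N$. Put $h_n=g_n$ for $0\le n\le\ell$ and $h_n=0$ otherwise, and let

$$p_n=(h_n,\ Gh_{n-1}/r-h_n).$$

For $1\le n\le\ell$ the pair $p_n$ is admissible, so $\tilde q(p_n)\ge0$. The only other nonzero pairs are $p_0$ and $p_{\ell+1}$.

If $\hat h=\sum h_ne^{-in\theta}$, the Fourier transform of $(p_n)$ is $(\hat h,G_\lambda\hat h)$ with $\lambda=re^{i\theta}$. Parseval's identity and (4) give $\sum\tilde q(p_n)\le-\eta\sum\|h_n\|^2$. Hence

$$\Sigma_\ell:=\sum_{n=0}^\ell\|g_n\|^2\le C\big(\|g_0\|^2+\|g_\ell\|^2\big),$$

where $C\ge1$ is independent of $\ell$ and of the sequence.

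Suppose that $\hat\rho(\mathcal Q)=r$, so that $\|g_n\|$ grows subexponentially. If $\Sigma_\ell>2C\|g_0\|^2$ for some $\ell$, then $\Sigma_j\le2C(\Sigma_j-\Sigma_{j-1})$ for all $j>\ell$. This forces $\Sigma_j$ to grow exponentially, which is impossible. Therefore $\Sigma_\infty\le2C\|g_0\|^2$.

Apply this bound to each tail $t_j=\sum_{n\ge j}\|g_n\|^2$. It gives $t_j\le2C(t_j-t_{j+1})$, and so

$$\|g_n\|^2\le2C\Big(1-\frac1{2C}\Big)^n\|g_0\|^2$$

for every sequence. This implies $\hat\rho(\mathcal Q)<r$, a contradiction. □

**Theorem 1.** *Let $\mathbf V\subset\mathbf W$ be arbitrary subspaces. Let $(\mathcal Q,\rho_*,k)$ be either $(\mathcal Q_K,\rho_K,4)$ or, under the coercivity assumption of section 2.2, $(\mathcal Q_L,\rho_L,2)$.*

*(i) We have $\hat\rho(\mathcal Q)\le\rho_*$. Moreover, every DFPI whose projectors satisfy $\operatorname{dist}(Q_n,\mathcal Q)\to0$ has*

$$\limsup_{n\to\infty}\|e_n\|^{1/n}\le\rho_* .$$

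*(ii) On $k$ copies of the system, the worst-case rate is exactly $\rho_*$. If $\rho_*>0$, there is a DFPI on these copies with $\|f_n\|=\rho_*^n\|f_0\|\ne0$ for all $n$, whose trouble spaces each consist of $\mathbf V^k$ and at most one more vector.*

*(iii) If $\mathbf V=\mathbf W$ is invariant by $G$, then $\rho_*$ is the largest modulus of the non-deflated eigenvalues, that is, of the eigenvalues of $G$ on $\mathbb R^N/\mathbf V$.*

PROOF. *Upper bound.* Assume that $r=\hat\rho(\mathcal Q)>0$.

For $\mathcal Q_K$, suppose that $Ks(r)<1$, and let $c$ realize $s(r)$. By Lemma 1, Lemma 2 applies with

$$\mathcal L=\{z\in\mathbf W\},\qquad q(f,z)=K^2\|\Pi(f+cz)\|^2-\|f\|^2 ,$$

which is a contradiction. Thus

$$Ks(\hat\rho(\mathcal Q_K))\ge1, \tag{5}$$

and $\hat\rho(\mathcal Q_K)\le\rho_K$.

For $\mathcal Q_L$, the inequality $r>\rho_L$ would contradict Lemma 2 with $\mathcal L=\{z\in\mathbf W,\ Sf\perp\mathbf V\}$ and $q(f,z)=z^TSf$.

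Now let $r'>\hat\rho(\mathcal Q)$. Define the norm $|x|$ as the supremum of $r'^{-n}\|(\mathrm{Id}-Q_n)G\cdots(\mathrm{Id}-Q_1)Gx\|$ over all $n\ge0$ and $Q_j\in\mathcal Q$. In this norm, $(\mathrm{Id}-Q)G$ has norm at most $r'$ for every $Q\in\mathcal Q$. If $\operatorname{dist}(Q_n,\mathcal Q)\to0$, then $|f_n|\le(r'+o(1))|f_{n-1}|$. This proves (i).

*Attainment for $\mathcal Q_K$.* Let $r$ satisfy $Ks(r)\ge1$. The function

$$\varphi(c)=\max\big\{\|\Pi(f+cG_\lambda f)\|^2:\ |\lambda|=r,\ f\in\mathbf E_\lambda,\ \|f\|=1\big\}$$

is the maximum of a compact family of convex quadratic polynomials. Let $c_0$ minimize it. The one-sided derivatives of $\varphi$ at $c_0$ are the extreme values of the derivatives of the polynomials active at $c_0$. Hence two active polynomials $\varphi_1,\varphi_2$, given by $(\lambda_1,u_1)$ and $(\lambda_2,u_2)$, satisfy $\varphi_1'(c_0)\le0\le\varphi_2'(c_0)$.

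Choose $t\in[0,1]$ so that $\psi=t\varphi_1+(1-t)\varphi_2$ has $\psi'(c_0)=0$. By convexity, $\psi(c)\ge s(r)^2\ge K^{-2}$ for every real $c$. In $\mathbb C^N\times\mathbb C^N\simeq\mathbb R^{4N}$, put

$$f_n=\big(\sqrt t\,\lambda_1^nu_1,\ \sqrt{1-t}\,\lambda_2^nu_2\big),\qquad z_n=Gf_{n-1}-f_n .$$

Then $z_n\in\mathbf W^4$, $\|f_n\|=r^n$, and

$$\|\Pi(f_n+cz_n)\|^2=r^{2n}\psi(c)\ge K^{-2}\|f_n\|^2\qquad(c\in\mathbb R).$$

By Lemma 1, every pair $(f_n,z_n)$ is admissible for four copies. So $(f_n)$ is the sequence of fractional errors of a DFPI started from $e_0=Gf_{-1}$.

The worst-case rate on four copies is therefore at least $\rho_K$, and by (i) it equals $\rho_K$. If it is positive, (5) applied to four copies shows that $r=\rho_K$ is allowed in the construction.

*Attainment for $\mathcal Q_L$.* Assume that $\rho_L>0$. Write

$$\mathbf F_\lambda=\{f\in\mathbf E_\lambda:Sf\perp\mathbf V\},\qquad q_\lambda(f)=\operatorname{Re}\,(G_\lambda f)^*Sf .$$

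The set of $\lambda$ appearing in (3) is closed in $\mathbb C\setminus\{0\}$. It is also bounded. Indeed, as $\lambda\to\infty$, unit vectors of $\mathbf E_\lambda$ accumulate at unit vectors $f\in\mathbf W$, and $q_\lambda$ tends to $-\operatorname{Re}f^*Sf<0$.

Take $\lambda$ in this set with $|\lambda|=\rho_L$. We claim that $q_\lambda(u)=0$ for some unit vector $u\in\mathbf F_\lambda$. If $\mathbf V=\mathbf W$, then $q_\lambda$ vanishes on $\mathbf F_\lambda$. Otherwise, counting equations gives $\dim\mathbf F_{t\lambda}\ge\dim\mathbf W-\dim\mathbf V\ge1$, and $q_{t\lambda}$ is negative definite on $\mathbf F_{t\lambda}$ for $t>1$. Letting $t\downarrow1$ yields a unit vector of $\mathbf F_\lambda$ with $q_\lambda\le0$. There is also one with $q_\lambda\ge0$, and the unit sphere of a complex space is connected. The claim follows.

In $\mathbb C^N\simeq\mathbb R^{2N}$, put $f_n=\lambda^nu$ and $z_n=Gf_{n-1}-f_n=\lambda^nG_\lambda u$. Then $z_n\in\mathbf W^2$, $Sf_n\perp\mathbf V^2$ and $\operatorname{Re}z_n^*Sf_n=0$. These pairs are admissible for two copies, which completes (ii).

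*Invariant case.* If $\lambda$ is not an eigenvalue of $G$ on the quotient, then $\mathbf E_\lambda=\mathbf V$. The operator in the definition of $s$ vanishes, and $\mathbf F_\lambda=\{0\}$.

If $\lambda$ is such an eigenvalue, then $\mathbf E_\lambda$ strictly contains $\mathbf V$. It contains a unit vector orthogonal to $\mathbf V$, so that operator has norm 1 for every $c$. Also $\mathbf F_\lambda\ne\{0\}$, and $q_\lambda=0$ on it. This proves (iii). □

**Remark 1.** Parts (i) and (iii) contain the rate of [1, Theorem 1], since any fixed projector on $\mathbf V$ belongs to some $\mathcal Q_K$. Part (i) also covers spaces that capture $\mathbf V$ only in the limit. By part (ii), no smaller general bound is possible among quantities that are unchanged by taking copies.

### 3.2. Spectrum for a fixed projector

For a fixed projector, all possible nonzero eigenvalues can be located. We use the following theorem of Bhatia and Šemrl [16]. If complex square matrices $X,Y$ satisfy $\|X+cY\|\ge\|X\|$ for all $c\in\mathbb C$, then some unit vector $f$ satisfies $\|Xf\|=\|X\|$ and $Xf\perp Yf$.

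**Theorem 2.** *Let $\lambda\ne0$. There is a projector $Q$ of $\mathbb C^N$ with $\mathbf V\subset\operatorname{Im}Q\subset\mathbf W$, $\|\mathrm{Id}-Q\|\le K$ and $\lambda\in\operatorname{Sp}(G(\mathrm{Id}-Q))$ if and only if*

$$K\min_{c\in\mathbb C}\big\|\Pi(\mathrm{Id}+cG_\lambda)|_{\mathbf E_\lambda}\big\|\ge1. \tag{6}$$

PROOF. The matrices $G(\mathrm{Id}-Q)$ and $(\mathrm{Id}-Q)G$ have the same eigenvalues. The equation $(\mathrm{Id}-Q)Gf=\lambda f$ holds if and only if $Qf=0$ and $QG_\lambda f=G_\lambda f$. By Lemma 1, the projector exists if and only if some unit vector $f\in\mathbf E_\lambda$ satisfies

$$K\|\Pi(f+cG_\lambda f)\|\ge1\qquad(c\in\mathbb C).$$

This condition implies (6).

Conversely, assume (6). Let $c_0$ be a minimizer, and let $O$ be the orthogonal projector on $\mathbf E_\lambda$. Apply the quoted theorem to $X=\Pi(\mathrm{Id}+c_0G_\lambda)O$ and $Y=\Pi G_\lambda O$. Since $\|Xf\|=\|X\|>0$, the vector $f$ lies in $\mathbf E_\lambda$. Orthogonality gives $\|(X+cY)f\|\ge\|X\|\ge1/K$ for all $c$. □

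In particular, (6) holds at every nonzero eigenvalue produced by a real projector of $\mathcal Q_K$.

Let $D=\Pi G|_{\mathbf V^\perp}$ and $R=\Pi G|_{\mathbf V}$. The operator $R$ vanishes exactly when $\mathbf V$ is invariant.

**Corollary 1.** *Let $\mathbf V=\mathbf W\neq\mathbb R^N$. Then $\rho_K$ is the largest modulus in the set*

$$\operatorname{Sp}(D)\ \cup\ \big\{\lambda\notin\operatorname{Sp}(D):\ \sqrt{K^2-1}\,\|(\lambda-D)^{-1}R\|\ge1\big\}.$$

*If $R\ne0$, every real $\lambda\ne0$ is an eigenvalue of $G(\mathrm{Id}-Q)$ for some real projector $Q$ on $\mathbf V$.*

PROOF. The space $\mathbf E_\lambda$ consists of the vectors $v+y\in\mathbf V\oplus\mathbf V^\perp$ with $(\lambda-D)y=Rv$, and $\Pi G_\lambda$ vanishes on it. The norm of $\Pi|_{\mathbf E_\lambda}$ is 1 if $\lambda\in\operatorname{Sp}(D)$. Otherwise it is $\gamma/\sqrt{1+\gamma^2}$, with $\gamma=\|(\lambda-D)^{-1}R\|$. This gives the formula.

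If $R\ne0$ and $\lambda$ is real, $\mathbf E_\lambda$ contains a real vector $f\notin\mathbf V$. Any projector on $\mathbf V$ with $Qf=0$ satisfies $(\mathrm{Id}-Q)Gf=\lambda f$. □

Invariance is therefore also necessary for the spectrum to be independent of the projector. If $D$ is normal, the corollary gives $\rho_K\le\rho(D)+\sqrt{K^2-1}\,\|R\|$, with no smallness assumption on $R$.

### 3.3. Unrestricted recruitment and minimization

We now take $\mathbf W=\mathbb R^N$ and $\mathbf V\ne\mathbb R^N$.

Let $D$ be an operator on a Euclidean space and let $0\le a<1$. Denote by $w_{1+a}(D)$ the least $m\ge0$ such that

$$\|am\,\mathrm{Id}+(1-a)\zeta D\|\le m\qquad\text{for all }|\zeta|=1. \tag{7}$$

These are the operator radii of [15]. Put

$$\omega_K(D)=\inf_{0\le a<1}\frac{K-a}{1-a}\,w_{1+a}(D).$$

**Lemma 3.** *We have $Kw(D)\le\omega_K(D)\le K\|D\|$ and $\omega_1(D)=w(D)$. For all projectors $\Theta_j$ of norm at most $K$ and all $n\ge1$,*

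$$\|D\Theta_{n-1}\cdots D\Theta_1D\Theta_0\|\le2\,\omega_K(D)^n .$$

The proof is given in Appendix A.

**Theorem 3.** *Assume that $H=(S+S^T)/2$ is positive definite, and put $\|x\|_H^2=x^*Hx$. Let $\mathbf V$ be arbitrary, and let $\mathbf N=\{f:Sf\perp\mathbf V\}$. Then*

$$\rho_L=\max_{f\in\mathbf N\setminus\{0\}}\frac{|f^*S^TGf|}{f^*Hf}, \tag{8}$$

*where $f$ is complex. Every DFPI with projectors in $\mathcal Q_L$ satisfies*

$$\|f_n\|_H\le2\rho_L^n\|f_0\|_H .$$

*On the system itself, without copies, $\rho_L/\sqrt3\le\hat\rho(\mathcal Q_L)\le\rho_L$.*

PROOF. Here $\mathbf E_\lambda=\mathbb C^N$, and

$$\operatorname{Re}\,(G_\lambda f)^*Sf=\operatorname{Re}(f^*S^TGf/\lambda)-f^*Hf .$$

Optimizing the argument of $\lambda$ in (3) gives (8).

Equip $\mathbf N$ with the inner product of $H$. Define an operator $B$ on $\mathbf N$ by $\langle Bx,y\rangle_H=y^TS^TGx$, so that $\rho_L=w(B)$. By Lemma 1, the step from $f_{n-1}\in\mathbf N$ to $f_n$ is possible if and only if

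$$f_n\in\mathbf N\quad\text{and}\quad\langle Bf_{n-1}-f_n,f_n\rangle_H=0 .$$

This says that $f_n$ is the $H$-orthogonal projection of $Bf_{n-1}$ on a line of $\mathbf N$, or is zero. Lemma 3 with $K=1$ gives the bound on $\|f_n\|_H$.

For the last assertion, split $B=B_s+B_a$ into its symmetric and skew parts, and write $\hat\rho=\hat\rho(\mathcal Q_L)$. Projecting always on a dominant eigenvector of $B_s$ shows that $\hat\rho\ge\|B_s\|$. If $B_a\ne0$, choose orthonormal $x,y$ with $\langle B_ax,y\rangle_H=\|B_a\|$. Alternating between these two lines gives

$$\hat\rho^2\ge|\langle Bx,y\rangle_H\langle By,x\rangle_H|\ge\|B_a\|^2-\|B_s\|^2 .$$

Hence $w(B)^2\le\|B_s\|^2+\|B_a\|^2\le3\hat\rho^2$. □

**Remark 2.** Suppose that $S$ is symmetric and $\mathbf V$ is invariant. Then the spectrum of $B$ consists of the non-deflated eigenvalues. Deflating exactly $\mathbf V$ gives the rate $\rho(B)$, while arbitrary enlargements give $w(B)$ on two copies. The spectral radius in [1, Corollary 2] must therefore be replaced by the numerical radius. The two coincide when $B$ is normal.

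**Theorem 4.** *Let $\mathbf V$ be invariant by $G$, and let $D=\Pi G|_{\mathbf V^\perp}$. Then $\rho_K=\omega_K(D)$. Every DFPI with projectors in $\mathcal Q_K$ satisfies*

$$\|\Pi e_n\|\le2\rho_K^n\|\Pi e_0\|,\qquad\|f_n\|\le K\|\Pi e_n\| .$$

*In particular, $\rho_K=K\rho(D)$ if $D$ is normal.*

PROOF. We have $\Pi G=D\Pi$ and $(\mathrm{Id}-Q_n)\Pi=\mathrm{Id}-Q_n$. The second identity gives $\|f_n\|\le K\|\Pi e_n\|$. It also shows that $\Theta_n=\Pi(\mathrm{Id}-Q_n)|_{\mathbf V^\perp}$ is a projector of norm at most $K$. By (1), $\Pi e_{n+1}=D\Theta_n\Pi e_n$.

Lemma 3 now gives the estimate on $\Pi e_n$ with $\omega_K(D)$ in place of $\rho_K$. Applying it to four copies and using Theorem 1(ii), we obtain $\rho_K\le\omega_K(D)$.

Conversely, let $r>\rho_K$. Then some real $c$ satisfies

$$\|K(1-c)\mathrm{Id}+Kc\,\zeta D/r\|<1\qquad(|\zeta|=1).$$

Averaging over $\zeta$ shows that $a=K|1-c|<1$. Also $K|c|\ge K-a$. The function $t\mapsto\max_{|\zeta|=1}\|a\,\mathrm{Id}+t\zeta D\|$ is even and convex, hence nondecreasing for $t\ge0$. It follows that

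$$\|a\,\mathrm{Id}+(K-a)\zeta D/r\|\le1\qquad(|\zeta|=1).$$

So (7) holds with $m=(1-a)r/(K-a)$, and $\omega_K(D)\le r$. Finally, $w(D)=\|D\|=\rho(D)$ when $D$ is normal. □

For a normal $D$, the worst-case cost of oblique projections on four copies is thus exactly a factor $K$ per iteration.

## 4. Consequences for existing methods

### 4.1. BoostConv

BoostConv is a DFPI with $S=A^TA$ [1, section 4.2]. Its residuals $r_n=Ae_n$ satisfy

$$r_{n+1}=(\mathrm{Id}-AP^{-1})\Theta_nr_n,$$

where the $\Theta_n$ are orthogonal projectors. Lemma 3 gives the following.

**Corollary 2.** *For a linear system, BoostConv satisfies*

$$\|r_n\|\le2\,w(\mathrm{Id}-AP^{-1})^n\|r_0\|$$

*for every window size and every recruitment strategy.*

The numerical radius lies between half the norm and the norm. The corollary therefore covers some iteration matrices of norm arbitrarily close to 2.

### 4.2. RPM and Galerkin projections

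Multiplicative RPM uses the Galerkin projection associated with $P^{-1}A$ [1, section 4.1], as does type-I Anderson acceleration [17] on linear problems. Here $S=\mathrm{Id}-G$, and there is no minimization principle in general.

**Corollary 3.** *If $S=\mathrm{Id}-G$ and $g=\|G\|<1$, then $\rho_L\le g/\sqrt{1-g^2}$. In particular, when $g<1/\sqrt2$, the iterations converge for every recruitment strategy.*

PROOF. For a unit vector $f$, the inequality $\|f-Sf\|\le g$ gives

$$2f^*Hf\ge1-g^2+\|Sf\|^2\ge2\sqrt{1-g^2}\,\|Sf\| .$$

Thus $H$ is positive definite. Since $|f^*S^TGf|\le g\|Sf\|$, the result follows from (8). □

### 4.3. Anderson acceleration for nonlinear problems

Let $F(x^\infty)=x^\infty$ and $r_n=F(x^{(n)})-x^{(n)}$. Anderson acceleration of depth $m$ is

$$x^{(n+1)}=\sum_{j=0}^{m_n}\alpha_j^{(n)}F(x^{(n-j)}),\qquad m_n\le\min(m,n),$$

where the coefficients have sum 1 and minimize $\|\sum_j\alpha_j^{(n)}r_{n-j}\|$. As in [8], we assume that $\sum_j|\alpha_j^{(n)}|\le c_\alpha$ for a fixed constant $c_\alpha$. For the Euclidean norm, the next result replaces the contraction assumption of [8] by a weaker one.

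**Corollary 4.** *Assume that $F$ is differentiable at $x^\infty$, with Jacobian $G$, and that $w(G)<\theta<1$. Put $u_n=(G-\mathrm{Id})(x^{(n)}-x^\infty)$. If $x^{(0)}$ is close enough to $x^\infty$, then*

$$\|u_n\|\le3\theta^n\|u_0\|\qquad(n\ge0).$$

*In particular, $x^{(n)}\to x^\infty$ with rate at most $\theta$.*

PROOF. Write $w=w(G)$. Since $w<1$, the matrix $G-\mathrm{Id}$ is invertible. The minimizing combination of residuals is $\Theta_nr_n$, where $\Theta_n$ is the orthogonal projector on the orthogonal complement of $\operatorname{span}\{r_{n-j}-r_n\}$. Differentiability gives $r_n=u_n+o(\|u_n\|)$. Using the bound $c_\alpha$, we obtain

$$u_{n+1}=G\Theta_nu_n+d_n,\qquad\|d_n\|\le\delta\max_{j\le m_n}\|u_{n-j}\| ,$$

for any prescribed $\delta>0$, as long as this maximum is below some $\varepsilon(\delta)>0$.

Take $\delta=\theta^m(\theta-w)/6$ and $3\|u_0\|<\varepsilon(\delta)$. If the claimed bound holds before step $n$, Lemma 3 gives

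$$\|u_n\|\le2w^n\|u_0\|+\sum_{j<n}2w^{n-1-j}\cdot3\delta\theta^{j-m}\|u_0\|\le3\theta^n\|u_0\| .$$

The result follows by induction. □

## 5. Examples

In the following examples, $A=\mathrm{Id}$, $P^{-1}=\mathrm{Id}-G$, $\mathbf V=\{0\}$ and $\mathbf W$ is the whole space.

### 5.1. Minimization does not ensure convergence

Let $G=\begin{pmatrix}0&t\\0&0\end{pmatrix}$ with $t>0$. Richardson iterations terminate in two steps.

Take the orthogonal projector on $\mathbf Z=\mathbb R(1,-1)^T$, whose largest invariant subspace is $\{0\}$. Then $G(\mathrm{Id}-Q)$ has the eigenvalue $t/2=w(G)$, and the DFPI diverge for $t>2$. This contradicts Proposition 5 and Corollary 2 of [1]. Their argument compares two projections of the same error, but the two iterations no longer share the same error after one step.

Since $\|G\|=2w(G)$, this matrix also shows that the constant 2 in Lemma 3 is optimal.

### 5.2. Changing the projector

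Let $G=g\,\mathrm{Id}$ on $\mathbb R^2$, with $0<g<1$. Every subspace is invariant, so every fixed projector gives a rate of at most $g$.

Let $J$ be the rotation by $\pi/2$, and put

$$f_n=g\big(\mathrm{Id}+\sqrt{K^2-1}\,J\big)f_{n-1}.$$

The vector $z_n=gf_{n-1}-f_n$ is orthogonal to $f_{n-1}$, and $\operatorname{dist}(f_n,\mathbb Rz_n)=\|f_n\|/K$. The steps are therefore admissible for $\mathcal Q_K$, and the rate is $Kg=\rho_K$. The iterations diverge for $K>1/g$, although every trouble space is invariant.

In dimension one, the only projectors are $0$ and $1$. The worst-case rate is then $g$, while $\rho_K=Kg$. Thus copies cannot be dispensed with in Theorem 1(ii).

### 5.3. The Galerkin threshold

Let $G=g\big(g\,\mathrm{Id}+\sqrt{1-g^2}\,J\big)$ with $0<g<1$, and let $S=\mathrm{Id}-G$. Then $\|G\|=g$ and $H=(1-g^2)\mathrm{Id}$. The operator in the proof of Theorem 3 is

$$B=\frac{g}{\sqrt{1-g^2}}\,J .$$

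The steps $f_n=Bf_{n-1}$ are admissible. The bound of Corollary 3 is therefore attained without copies, and the threshold $1/\sqrt2$ is optimal for arbitrary recruitment.

## 6. Conclusion

The convergence theorem for invariant trouble spaces is a special case of a formula valid for varying, non-invariant spaces. For bounded projectors and for coercive Petrov-Galerkin projectors, this formula bounds the rate of every recruitment strategy, and it is exact on four uncoupled copies of the system. With unrestricted recruitment and a minimization principle, the relevant quantity is the numerical radius of the non-deflated part of the iteration matrix. We have not determined the exact worst-case rate on a single copy of a general real system, nor that of a specific moving-window strategy.

## Appendix A. Products with interlaced projectors

PROOF OF LEMMA 3. Expanding the square shows that (7) is equivalent to

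$$(1-a)\|Dx\|^2+2am\,|x^*Dx|\le(1+a)m^2\qquad\text{for all complex unit vectors }x.$$

Since $|x^*Dx|\le\|Dx\|$, this forces $m\ge w(D)$. Conversely, any $m>w(D)$ satisfies it when $a$ is close to 1. Also $w_1(D)=\|D\|$, and $(K-a)/(1-a)\ge K$. These facts give the first assertions.

For the product bound, assume that $D\ne0$. Fix $a\in[0,1)$, and put

$$r=\frac{K-a}{1-a}\,w_{1+a}(D),\qquad T=\frac{K-a}{r}\,D .$$

By (7), $\|a\,\mathrm{Id}+\zeta T\|\le1$ for $|\zeta|=1$. Parseval's identity then gives, for every finitely supported sequence $(h_j)$,

$$\sum_j\|ah_j+Th_{j-1}\|^2\le\sum_j\|h_j\|^2. \tag{A.1}$$

Given $e_0$, define $f_j=\Theta_je_j$, $e_{j+1}=Df_j$ and $g_j=r^{-j}f_j$. We have $Kf_j=\Theta_j(af_j+(K-a)e_j)$ and $\|\Theta_j\|\le K$. Hence

$$\|g_j\|\le\|ag_j+Tg_{j-1}\|\qquad(j\ge1). \tag{A.2}$$

Put $y=Tg_{n-1}=(K-a)r^{-n}e_n$ and $t=a/(1-a^2)$. Apply (A.1) with $h_j=g_j$ for $0\le j<n$, $h_n=ty$, and $h_j=0$ otherwise. Use (A.2) for $1\le j<n$, and discard the term $j=n+1$ on the left. This leaves

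$$\big((1+at)^2-t^2\big)\|y\|^2\le(1-a^2)\|g_0\|^2 .$$

The coefficient on the left is $1/(1-a^2)$. Therefore $\|y\|\le(1-a^2)K\|e_0\|$, that is,

$$\|e_n\|\le(1+a)\,\frac{K(1-a)}{K-a}\,r^n\|e_0\|\le2r^n\|e_0\| .$$

Taking the infimum over $a$ completes the proof. □
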